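# Nonlinear ICA Without Invertibility: Independent Features Come from Independent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

By the Darmois–Skitovich theorem, two independent linear mixtures can share only Gaussian sources, whether or not the mixing is invertible. The identifiability theorems of nonlinear independent component analysis (ICA) for time series need much more: the features must jointly determine the sources, or retain all their predictive information. We remove this requirement for latent variables which follow a Langevin diffusion observed at discrete times. The mixing may be noisy and many-to-one, the features may discard any amount of information, and the latent variables may interact through any real-analytic potential. We prove that smooth features can be independent time series only if the latent process splits into independent subsystems, with each feature responding to a subsystem of its own. Hence $N$ pairwise independent, non-constant features of $N$ sources must each isolate one source, up to rotations of Gaussian sources with equal autocorrelations. For scalar sources with merely smooth drifts, we show that any source shared by two independent features is Gaussian.

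## 1 INTRODUCTION

Independent component analysis rests on the expectation that independent functions of the data reveal independent causes of the data. In the linear case this is a theorem: if two linear combinations of independent variables are independent, then every variable entering both is Gaussian (Darmois, 1953; Skitovich, 1953). Comon (1994) derived the identifiability of linear ICA from it. The theorem concerns just two outputs, and it does not matter how much information they lose.

For nonlinear mixtures of i.i.d. sources the expectation is false (Hyvärinen and Pajunen, 1999), but temporal structure helps (Singer and Coifman, 2008; Sprekeler et al., 2014). Hyvärinen and Morioka (2017) proved that uniformly dependent, non-quasi-Gaussian stationary sources are identifiable, and that permutation-contrastive learning (PCL) estimates them. Hälvä et al. (2021, 2024) treated more general dependencies, additive noise and Gaussian processes. Schell and Oberhauser (2023) showed that, for a large class of sources, an invertible transformation with independent output processes separates the sources.

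This theory has two limitations. First, it applies only to representations which lose nothing. The mixing is injective, and the demixing is either assumed to be invertible or, as in PCL, forced to be so by having to explain all the temporal dependence. Recent relaxations keep this principle. Chen et al. (2024) assume that the latent variables can be recovered from a window of observations, and Mikulasch and Zenke (2026) assume that the features retain all predictive information. Such assumptions yield pointwise equations between densities, which can then be differentiated. In practice, however, a few features are extracted from data with a large and unknown number of causes. Their independence is then a statement about integrals over level sets, in which dependencies might cancel.

Second, the theory assumes from the outset that independent sources exist. It does not say what independent features mean when the latent variables may interact.

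Here, we remove both limitations for latent Langevin diffusions. We prove that the cancellations never occur: two smooth features are independent only if the latent dynamics decouple into two parts, one for each feature. No genericity, rank or non-Gaussianity condition is needed. The existence of independent sources thus becomes a conclusion, and a nonlinear Darmois–Skitovich theorem follows. Since no change-of-variables formula is available, the proof uses a different method, based on continuing the time lags to imaginary values.

## 2 MODEL DEFINITION

We first define the observations, and then the latent process.

### 2.1 Mixing Model Without Invertibility

At integer times $t$ we observe

$$\mathbf x(t)=\mathbf f(\mathbf s(t),\boldsymbol\varepsilon(t)), \tag{1}$$

where $\mathbf s(t)\in\mathbb R^n$ is latent, and the noise $\boldsymbol\varepsilon(t)$ is i.i.d. and independent of $\mathbf s$. The measurable function $\mathbf f$, the noise distribution and $n$ are unknown. The dimension of $\mathbf x$ may be smaller than $n$. The model is *noise-free* if $\mathbf f$ does not depend on $\boldsymbol\varepsilon$.

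### 2.2 Latent Model with Langevin Dynamics

The latent process is the stationary solution of

$$d\mathbf s(\tau)=-\nabla U(\mathbf s(\tau))\,d\tau+\sqrt2\,d\mathbf W(\tau), \tag{2}$$

where $\mathbf W$ is a standard Brownian motion. The potential $U$ is smooth, which always means $C^\infty$, and $\int e^{-U}=1$. Any sampling interval reduces to the unit interval by rescaling time and space. We do not assume that the coordinates of $\mathbf s$ are independent.

**Definition 1** *An orthogonal decomposition $\mathbb R^n=E_0\oplus\dots\oplus E_m$, with projections $\Pi_j$, is a **splitting** if $U(s)=\sum_jU_j(\Pi_js)$ for some functions $U_j$. The process is **irreducible** if no splitting has two non-zero parts.*

In a splitting, the processes $\Pi_j\mathbf s$ solve separate equations with independent noises and initial values, so they are mutually independent. Splitting repeatedly, we can always write $\mathbf s$ as a collection of independent irreducible processes $\mathbf s_1,\dots,\mathbf s_N$, which we call *sources*. They may be scalars or vectors.

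**Definition 2** *Two scalar sources are **Gaussian twins** if their potentials are quadratic with the same second derivative. Equivalently, they are Gaussian processes with equal autocorrelations.*

**Examples** Consider a stationary scalar diffusion $dz=\mu(z)d\tau+\sigma(z)dW$ on an interval, with smooth coefficients, $\sigma>0$, and $\int dz/\sigma$ divergent at both ends. The substitution $s=\sqrt2\int dz/\sigma$ turns it into (2), and can be absorbed in $\mathbf f$. Independent processes of this kind, identically distributed or not, thus fit the model. So do coupled systems such as $U(s)=\sum_i(s_i^2-1)^2+\sum_{i<k}J_{ik}s_is_k+\text{const}$. Since $\mathbf f$ need not be injective, mixtures of non-Markovian signals are included too, provided the signals are functions of such diffusions.

## 3 SEPARATING SOURCES BY INDEPENDENCE ALONE

In this section we describe a learning criterion and characterize all its solutions. The proofs are in the Supplementary Material.

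### 3.1 Discriminating Real vs. Shuffled Features

**Definition 3** *A **feature** is a time series $\mathbf y(t)=\mathbf h(\mathbf x(t))$, where $\mathbf h$ is a bounded measurable function with values in some $\mathbb R^d$. Its **response** is the function $\bar{\mathbf y}(s)=\mathbb E\,\mathbf h(\mathbf f(s,\boldsymbol\varepsilon))$. The feature is **smooth** if its response is smooth. It **uses** a source if its response depends on that source.*

Boundedness can be arranged by applying $\tanh$. In the noise-free model, the response is just $\mathbf h\circ\mathbf f$. If instead $\mathbf x$ is a smooth function of $\mathbf s$ plus non-degenerate Gaussian noise, then every feature is smooth, even a discontinuous one.

Take a time window of two features, and make a shuffled version in which the second feature comes from an independently drawn window. Train the features, while keeping them non-constant, so that no classifier can tell the two versions apart. This is the adversarial criterion of Brakel and Bengio (2017) applied to windows. At the population level, it is met for all window lengths exactly when the features are independent processes. We need only the following consequence.

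**Definition 4** *Features $\mathbf y_1,\mathbf y_2$ are **weakly independent** if*

$$\operatorname{Cov}\Big(\prod_{t\in I}y_{1,k_t}(t),\ \prod_{t\in J}y_{2,l_t}(t)\Big)=0 \tag{3}$$

*for all disjoint finite sets $I,J\subset\mathbb Z$ and all choices of coordinates $k_t,l_t$.*

Since $I$ and $J$ are disjoint, the features are allowed to share observation noise.

### 3.2 Separation Theory: Analytic Potential

Our main result is the following.

**Theorem 1** *Assume that*

1. *The latent process follows (2), and $U$ is real-analytic.*
2. *The observations follow (1).*
3. *The features $\mathbf y_1,\dots,\mathbf y_m$ are smooth.*

*Then the features are pairwise weakly independent if and only if there is a splitting $\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_m$ such that each response $\bar{\mathbf y}_j$ is a function of $\Pi_js$ alone.*

Assumption 1 allows arbitrary interactions. Analyticity is required of the dynamics only, and not of the mixing or the features. Assumptions 2 and 3 contain no invertibility, so the features may fold, saturate, or ignore most of the latent space. The part $E_0$, which may be zero, collects the subsystems that no feature responds to.

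In particular, an irreducible system has no two independent smooth features with non-constant responses, however large its dimension. For the source separation problem, we obtain:

**Corollary 1** *Under the assumptions of Theorem 1, let $\mathbf s_1,\dots,\mathbf s_N$ be the sources, and let the features be pairwise weakly independent. Then, after an orthogonal transformation within each group of Gaussian twins, no source is used by two features. Consequently, at most $N$ of the responses are non-constant. If $N$ of them are, each of these is a function of a single source, a different one for each feature.*

The exception is necessary, since for twins $\tanh(s_1+s_2)$ and $\tanh(s_1-s_2)$ are independent processes. The function of a single source need not be one-to-one, because any function of an independent feature is again independent.

### 3.3 Separation Theory: Smooth Potential

For scalar sources, the classical form of the Darmois–Skitovich theorem holds without analyticity.

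**Theorem 2** *Assume that*

1. *The latent process follows (2), with $U(s)=\sum_{i=1}^nU_i(s_i)$ and each $U_i$ smooth.*
2. *The observations follow (1).*
3. *The features $\mathbf y_1,\mathbf y_2$ are smooth and weakly independent.*

*Then every source used by both features is a Gaussian process. If at most one source is Gaussian, no source is used by both.*

*In the noise-free model, weak independence may be replaced by the assumption that $(\mathbf y_1(t_1),\mathbf y_1(t_3))$ is independent of $(\mathbf y_2(t_0),\mathbf y_2(t_2))$ whenever $t_0<t_1<t_2<t_3$.*

Thus, in the noise-free case it suffices to examine four time points at a time, whatever the number of sources.

### 3.4 Idea of the Proofs

The transition operator of (2) is equivalent to $e^{-H}$, where $H=-\Delta+V$ is a Schrödinger operator. Continuing (3) to imaginary lags shows that, in the associated quantum system, acting on one feature cannot affect the other. A rapidly oscillating phase built from the first feature sends a particle along the straight lines normal to that feature's level sets. The second feature must be constant on all these lines, and this forces the gradients of the two features into fixed orthogonal subspaces. The main step then shows that the derivatives of $V$ along the same lines can be adjoined to the first feature. Once nothing more can be adjoined, $V$ must split.

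## 4 COUNTEREXAMPLES

Two examples explain the choice of latent model.

### 4.1 The Conditions of PCL Do Not Suffice

Let $u_1,u_2$ be independent stationary Markov chains on $(0,1)$ with transition density $1+\frac12\cos(\pi u)\cos(\pi u')$, and let $s_i=\operatorname{logit}u_i$. The cross-derivative of the log-density is

$$\frac{\frac12\pi^2\sin(\pi u)\sin(\pi u')}{\big(1+\frac12\cos(\pi u)\cos(\pi u')\big)^2}.$$

It never vanishes and does not factorize. So the sources are uniformly dependent and not quasi-Gaussian, as required by Hyvärinen and Morioka (2017).

Since $\cos(\pi u)$ is odd about $\frac12$, the variables $v_i(t)=|2u_i(t)-1|$ are i.i.d. uniform. Let $\boldsymbol\rho$ rotate each circle about the centre of the unit square by a smooth, radius-dependent angle, which is $\pi/4$ for small radii and zero for radii above $\frac13$. This map preserves area. Hence $y_j=\rho_j(v_1,v_2)^2$, $j=1,2$, are independent processes. They are smooth functions of $\mathbf s$, and each uses both sources.

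### 4.2 The Drift Must Be a Gradient

Let $v$ be a scalar Ornstein–Uhlenbeck process, let $\mathbf J$ be the rotation of the plane by a right angle, and let $d\mathbf z=(-\mathbf z+v\mathbf J\mathbf z)d\tau+\sqrt2\,d\mathbf W$ with $\mathbf W$ independent of $v$. Then $\mathbf z(\tau)=\exp(\mathbf J\int_0^\tau v)\,\tilde{\mathbf z}(\tau)$, where $\tilde{\mathbf z}$ is an Ornstein–Uhlenbeck process independent of $v$. So $\tanh|\mathbf z|^2$ and $\tanh v$ are independent processes. A decomposition as in Theorem 1 would have to separate $\mathbf z$ from $v$, but these processes are dependent.

## 5 DISCUSSION

We showed that, for sampled Langevin diffusions, independence of features always reflects a decoupling of the latent dynamics. Separation therefore needs no decoder, no invertible network and no model of the sources that are left out.

The closest earlier result is that of Schell and Oberhauser (2023), who also use independence of the output processes as the criterion, but require invertible mixing and demixing. They, like Hyvärinen and Morioka (2017), allow sources which are not diffusions, so our theorems do not contain theirs. Section 4.1 shows that some further restriction is unavoidable once invertibility is dropped. A static relative of our question is the unlinking problem of Kagan et al. (1973) for independent polynomials of a Gaussian vector; see Malicet et al. (2016).

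Several ingredients of the proofs are borrowed. Continuation between real and imaginary time is standard in field theory (Osterwalder and Schrader, 1973). The generation of $|\nabla a|^2$ and of gradient flows from a function $a$ and a Schrödinger operator is used in quantum control (Beauchard and Pozzoli, 2024). Lemma 5 is an elementary case of semiclassical propagation (Zworski, 2012), and recovering line integrals of a potential at high velocity follows Enss and Weder (1995). The use of focal points in Lemma 2 is inspired by Wilking (2007), and the moment argument in Theorem 2 is familiar from Radon transforms (Helgason, 1999).

Our results describe exact, population-level solutions. They do not assert that separating features exist for every lossy mixing, and they give no finite-sample bounds. We do not know whether Theorem 1 holds for all smooth potentials, or for noise-free features which are merely continuous.

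---

# Supplementary Material

## Notation and Standard Facts

Put $\Omega=e^{-U/2}$, $V=\Delta\Omega/\Omega=\frac14|\nabla U|^2-\frac12\Delta U$, and $H=-\Delta+V$. Multiplication by $\Omega$ carries the generator of (2) to $-H$ on $L^2(\mathbb R^n)$. We use three standard facts about diffusions on a complete space with finite reversible measure (Bakry et al., 2014, Ch. 3; Grigor'yan, 2009, Ch. 11).

* **(F1)** $H$ is non-negative and essentially self-adjoint on $C_c^\infty$.
* **(F2)** Every $L^2$ solution of $(-\Delta+V)\psi=0$ is a multiple of $\Omega$.
* **(F3)** The process does not explode, and for bounded $\phi_l$ and times with gaps $z_l=t_l-t_{l-1}>0$,

$$\mathbb E\prod_{l=0}^k\phi_l(\mathbf s(t_l))=\langle\Omega,\phi_0e^{-z_1H}\phi_1\cdots e^{-z_kH}\phi_k\Omega\rangle. \tag{4}$$

Functions are identified with multiplication operators. For an operator $M$, write $M[\tau]=e^{i\tau H}Me^{-i\tau H}$. Let $\mathcal M_j$ be the von Neumann algebra generated by the operators $a[\tau]$, where $\tau\in\mathbb R$ and $a$ is a coordinate of $\bar{\mathbf y}_j$.

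For a smooth real function $a$, let $G(a)$ be the span of all its gradients $\nabla a(s)$. Its *normal lines* are the sets $\{s+r\nabla a(s):r\in\mathbb R\}$.

## Proof of Theorem 1

Since the noise is i.i.d., the features in (3) may be replaced by their responses. If the splitting exists, the responses are independent processes, and (3) follows.

For the converse we use four lemmas, proven below.

**Lemma 1** *If $\mathbf y_1,\mathbf y_2$ are weakly independent, then $M_1M_2\Omega=M_2M_1\Omega$ for all $M_1\in\mathcal M_1$ and $M_2\in\mathcal M_2$.*

**Lemma 2** *Let $a,\phi$ be smooth real functions on $\mathbb R^d$, with $a$ bounded. If $\phi$ is constant on every normal line of $a$, then $\partial_u\phi\equiv0$ for every $u\in G(a)$.*

**Lemma 3** *Let $a,b$ be bounded smooth real functions such that*

$$e^{i\lambda b[\tau]}e^{i\kappa a}\Omega=e^{i\kappa a}e^{i\lambda b[\tau]}\Omega\quad\text{for all real }\lambda,\kappa,\tau. \tag{5}$$

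*Then $G(a)\perp G(b)$.*

**Lemma 4** *Let $U$ be real-analytic, and let $\mathcal A$ be the set of smooth real functions $a$ with $\arctan a\in\mathcal M_1$. If $a\in\mathcal A$, then for every $k\ge1$ the function*

$$v_k(s)=\partial_r^k\,V(s+r\nabla a(s))\big|_{r=0}$$

*belongs to $\mathcal A$.*

Only Lemma 4 uses analyticity.

First take $m=2$. Let $E$ be the span of the spaces $G(a)$, $a\in\mathcal A$. Bounded $a$ suffice to span $E$, since $a$ can be replaced by $\arctan a$. The coordinates of $\bar{\mathbf y}_1$ lie in $\mathcal A$, so their gradients lie in $E$. If $a\in\mathcal A$ is bounded and $b$ is a coordinate of $\bar{\mathbf y}_2$, then Lemma 1 gives (5). By Lemma 3, the gradients of $\bar{\mathbf y}_2$ lie in $E^\perp$.

Next we show that $E\oplus E^\perp$ is a splitting. Take $w\in E^\perp$ and a bounded $a\in\mathcal A$. Then $\partial_w\nabla a=0$, and $\partial_wv_k=0$ by Lemma 4. Hence

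$$\partial_r^k\,(\partial_wV)(s+r\nabla a(s))\big|_{r=0}=0\quad\text{for all }k\ge1.$$

Since $V$ is analytic, $\partial_wV$ is constant on the normal lines of $a$. Lemma 2 gives $\partial_u\partial_wV=0$ for $u\in G(a)$, and thus for all $u\in E$. Writing $s=(s',s'')\in E\oplus E^\perp$, we get $V(s)=V_1(s')+V_2(s'')$.

It follows that $\Omega(\tilde s',s'')\,\Omega(s',\tilde s'')$ is an $L^2$ solution of $(-\Delta+V(s)+V(\tilde s))\psi=0$ on $\mathbb R^{2n}$. By (F2) for the potential $U(s)+U(\tilde s)$, it is a multiple of $\Omega(s)\Omega(\tilde s)$. Setting $\tilde s=0$ and taking logarithms shows that $U$ is a function of $s'$ plus a function of $s''$.

For general $m$, let $E_j$ be the smallest subspace which contains the gradients of $\bar{\mathbf y}_j$ and is invariant under all the Hessians $\nabla^2U(s)$. Both parts of a splitting are invariant, so the case $m=2$ shows that the $E_j$ are pairwise orthogonal. Let $E_0$ be the orthogonal complement of their sum. Then $\nabla^2U$ is everywhere block-diagonal with respect to $E_0\oplus\dots\oplus E_m$, so this is the required splitting. ∎

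## Proof of Lemma 1

Take $\phi_0,\dots,\phi_k$, each labelled $1$ or $2$ and equal to a coordinate of the corresponding response. Let $F(z)$ be the right-hand side of (4). Let $F_j(z)$ be the same expression with the functions not labelled $j$ replaced by $1$. By (3), $F=F_1F_2$ when all $z_l$ are positive integers.

By (F1), $F-F_1F_2$ is bounded and continuous on $\{\operatorname{Re}z_l\ge0\}$, and holomorphic in each variable in the open half-plane. A bounded holomorphic function on the right half-plane which vanishes at the positive integers is zero, because these points violate the Blaschke condition. Applying this to one variable at a time gives $F=F_1F_2$ everywhere.

Now take $z_l=i(\tau_{l-1}-\tau_l)$ and use $e^{i\tau H}\Omega=\Omega$. For any product $M$ of the operators $\phi_l[\tau_l]$, we obtain

$$\langle\Omega,M\Omega\rangle=\langle\Omega,M^{(1)}\Omega\rangle\,\langle\Omega,M^{(2)}\Omega\rangle, \tag{6}$$

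where $M^{(j)}$ is the ordered product of the factors labelled $j$. By norm-convergent power series, (6) also holds for products of the unitaries $e^{i\lambda\phi[\tau]}$.

Let $M_j$ be a product of such unitaries, all labelled $j$. Applying (6) to $M_2^*M_1^*M_2M_1$ gives $\langle M_1M_2\Omega,M_2M_1\Omega\rangle=1$. Both are unit vectors, so they are equal. The linear span of these products is strongly dense in $\mathcal M_j$, and the claimed identity is linear and strongly continuous in each $M_j$ separately. ∎

## Proof of Lemma 2

The function $a$ is invariant along $G(a)^\perp$, and each normal line stays in a coset of $G(a)$. Restricting to a coset, we may assume $G(a)=\mathbb R^d$. Let $\mathcal F$ be the set of all smooth functions which are constant on the normal lines. We must show that they are constant.

*Step 1: $\mathcal F$ is closed under differentiation.* Let $\phi\in\mathcal F$ and $S=\nabla^2a(s)$. Differentiating $\phi(s+r\nabla a(s))=\phi(s)$ in $s$ gives

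$$(I+rS)\,\nabla\phi(s+r\nabla a(s))=\nabla\phi(s).$$

If $Sv=\mu v$ with $\mu\ne0$, the choice $r=-1/\mu$ shows that $v\perp\nabla\phi(s)$. Hence $S\nabla\phi(s)=0$. Therefore

$$\nabla\phi(s+r\nabla a(s))=\nabla\phi(s) \tag{7}$$

whenever $I+rS$ is invertible, and for all $r$ by continuity.

*Step 2: a flat of common null directions.* Let $K(s)$ be the orthogonal complement of $\{\nabla\phi(s):\phi\in\mathcal F\}$. It contains $\nabla a(s)$, and by (7) it is constant along normal lines.

The set $O$ where $\dim K$ is minimal is open, and the orthogonal projection $P(s)$ onto $K(s)$ is smooth there. Differentiate $P\nabla\phi=0$. Since $P\nabla\partial_k\phi=0$ by Step 1, we get $(\partial_kP)(I-P)=0$. Together with its transpose, this gives $\partial_kP=P(\partial_kP)P$, which is zero because $P^2=P$. So $K$ is locally constant on $O$.

Place the origin in $O$ and put $K_0=K(0)$. Consider the closed set of those $s\in K_0$ with $\phi(s)=\phi(0)$ for all $\phi\in\mathcal F$. At any such point $K(s)=K_0$, by Step 1. Thus $s\in O$ and $K=K_0$ near $s$, so the set is also open in $K_0$. It follows that $K(s)=K_0$ for all $s\in K_0$.

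*Step 3: $K_0=\mathbb R^d$.* Write $s=(s',s'')\in K_0\oplus K_0^\perp$. Suppose $a(p)\ne a(p',0)$ for some $p$. Changing the sign of $a$ if necessary, let $a(p)=a(p',0)+3\eta$ with $\eta>0$.

Choose $\delta>0$ with $\delta|p''|^2<\eta$. Since $a$ is bounded and continuous, there is $\beta>0$ with $a(s',0)-\beta|s'-p'|^2\le a(p',0)+\eta$ for all $s'$. The function

$$a(s)-\beta|s'-p'|^2-\delta|s''|^2$$

attains its maximum at some $s$. Comparison with the value at $p$ shows that $s''\ne0$.

At this point the $K_0^\perp$-component of $\nabla a(s)$ is $2\delta s''\neq0$. So the normal line through $s$ meets $K_0$, at $r=-1/(2\delta)$. By Step 2, $K(s)=K_0$, and hence $\nabla a(s)\in K_0$, a contradiction.

Thus $a$ depends only on $s'$, and $K_0\supset G(a)=\mathbb R^d$. Since $\dim K_0$ was minimal, all the gradients $\nabla\phi$ vanish everywhere. ∎

## Proof of Lemma 3

We first describe the motion of fast wave packets, in a form which also serves for Theorem 2.

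Let $\mathbb R^n=L_1\oplus L_2$ be an orthogonal decomposition, where $L_2=\{0\}$ is allowed. Let $\Delta_j$ be the Laplacian and $c_j$ a smooth real function on $L_j$, and put $c=c_1+c_2$. For $\tau>0$ and $\theta\in[0,1]$, define

$$P_\theta=e^{i\tau(\theta\Delta_1+(\theta-1)\Delta_2)}e^{ic/2\tau},\qquad \Sigma=P_1^*e^{-i\tau H}P_0,$$

$$\gamma_\theta(s)=s+\theta\nabla c_1(s)+(\theta-1)\nabla c_2(s),\qquad \bar V=\int_0^1V\circ\gamma_\theta\,d\theta.$$

A *product test function* is $\chi=\chi_1\otimes\chi_2$ with $\chi_j\in C_c^\infty(L_j)$.

**Lemma 5** *As $\tau\downarrow0$:*

* *(a) $P_\theta^*\phi P_\theta\to\phi\circ\gamma_\theta$ strongly, for every bounded continuous $\phi$.*
* *(b) $P_{\theta'}^*e^{-i\tau(\theta'-\theta)H}P_\theta\to I$ strongly. In particular, $\Sigma\to I$ and $\Sigma^*\to I$.*
* *(c) For product test functions, $\Sigma\chi=\chi-i\tau\bar V\chi+o(\tau)$ and $\Sigma^*\chi=\chi+i\tau\bar V\chi+o(\tau)$ in $L^2$.*

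*Proof.* For $k=k_1+k_2$ with $k_j\in L_j$, put $k_\theta=\theta k_1+(\theta-1)k_2$. The Fourier transform gives

$$(P_\theta^*e^{ik\cdot s}P_\theta\chi)(s)=e^{ik\cdot s+i\tau k\cdot k_\theta}\,e^{i[c(s+2\tau k_\theta)-c(s)]/2\tau}\,\chi(s+2\tau k_\theta).$$

For any $\chi\in L^2$, this converges in $L^2$ to $e^{ik\cdot\gamma_\theta}\chi$. By Lévy's continuity theorem, $\langle\chi,P_\theta^*\phi P_\theta\chi\rangle\to\langle\chi,(\phi\circ\gamma_\theta)\chi\rangle$ for all bounded continuous $\phi$. Polarization gives weak convergence, and the same statement for $|\phi|^2$ gives convergence of norms. This proves (a).

Now let $\chi$ be a product test function and $\psi_\theta=P_\theta\chi$. Put $\sigma=\theta$ for the first tensor factor and $\sigma=\theta-1$ for the second. A factor has fixed compact support if $\sigma=0$, and otherwise equals

$$(4\pi i\sigma\tau)^{-\dim L_j/2}\int e^{i\Phi(p)/\sigma\tau}\chi_j(p)\,dp,\qquad \Phi(p)=\tfrac14|s-p|^2+\tfrac\sigma2c_j(p).$$

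For $s$ outside a fixed ball, $|\nabla\Phi|\ge|s|/4$ on the support of $\chi_j$, and the higher derivatives of $\Phi$ are bounded. Each integration by parts therefore gains a factor $O(|\sigma|\tau/|s|)$. Also, each tensor factor has $H^1$ norm $O(1/\tau)$. Hence, outside a fixed ball, $\psi_\theta$ and $\nabla\psi_\theta$ have $L^2$ norms $O(\tau^2)$, uniformly in $\theta$.

Let $\zeta\in C_c^\infty$ equal $1$ on this ball and on all the sets $\gamma_\theta(\operatorname{supp}\chi)$. Since $\partial_\theta\psi_\theta=i\tau\Delta\psi_\theta$,

$$\partial_\theta\big(e^{i\tau\theta H}\zeta\psi_\theta\big)=i\tau e^{i\tau\theta H}\big(\zeta V\psi_\theta-[\Delta,\zeta]\psi_\theta\big).$$

Integrating and using the estimate just proven,

$$e^{i\tau\theta'H}\psi_{\theta'}-e^{i\tau\theta H}\psi_\theta=i\tau\int_\theta^{\theta'}e^{i\tau\vartheta H}\zeta V\psi_\vartheta\,d\vartheta+O(\tau^2). \tag{8}$$

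The right-hand side is $O(\tau)$. This proves (b), since the operators are unitary and the product test functions span a dense subspace.

Finally, take $\theta=0$, $\theta'=1$ in (8) and apply $P_0^*$. The left-hand side becomes $\Sigma^*\chi-\chi$. The integrand becomes $(P_0^*e^{i\tau\vartheta H}P_\vartheta)(P_\vartheta^*\zeta VP_\vartheta)\chi$, which converges boundedly to $(V\circ\gamma_\vartheta)\chi$ by (a) and (b). This gives the second formula in (c). Applying $\Sigma$ to it gives the first. ∎

To prove Lemma 3, take $L_2=\{0\}$ and $c=ra$, so that $P_0=e^{ira/2\tau}$. With $\phi=e^{i\lambda b}$, identity (5) says that $P_0^*\phi[\tau]P_0\Omega=e^{i\tau H}\phi\Omega$. The left-hand side equals $\Sigma^*(P_1^*\phi P_1)\Sigma\,\Omega$. Letting $\tau\downarrow0$ and using Lemma 5,

$$e^{i\lambda b(s+r\nabla a(s))}\,\Omega(s)=e^{i\lambda b(s)}\,\Omega(s).$$

Since $\Omega>0$ and $\lambda,r$ are arbitrary, $b$ is constant on the normal lines of $a$. Lemma 2 completes the proof. ∎

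## Proof of Lemma 4

By the bicommutant theorem, it suffices to show that $v_k$ commutes with the commutant $\mathcal M_1'$. We transport $H$ along the normal lines, and then separate its potential part from its kinetic part by complex analysis.

*Step 1: an algebra of differential operators.* The algebra $\mathcal M_1'$ is invariant under $R\mapsto R[\tau]$. Let $\mathcal R$ be the set of $R\in\mathcal M_1'$ for which $\tau\mapsto R[\tau]$ is smooth in norm. Mollifying in $\tau$ shows that $\mathcal R$ is strongly dense in $\mathcal M_1'$.

For $R\in\mathcal R$, the derivative $\dot R$ at $\tau=0$ lies in $\mathcal R$. Differentiating $e^{i\tau H}R\chi=R[\tau]e^{i\tau H}\chi$ shows that $R\chi$ is in the domain of $H$, with

$$HR\chi=RH\chi-i\dot R\chi\qquad(\chi\in C_c^\infty). \tag{9}$$

Let $\mathcal D$ be the set of differential operators $D$ with smooth coefficients such that $DR\chi=RD\chi$ as distributions, for all $R\in\mathcal R$ and $\chi\in C_c^\infty$. It is an algebra. For $D\in\mathcal D$, (9) gives

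$$HDR\chi=RHD\chi-i\dot RD\chi,\qquad DHR\chi=RDH\chi-i\dot RD\chi.$$

Hence $[H,D]\in\mathcal D$.

A smooth real function lies in $\mathcal D$ if and only if it lies in $\mathcal A$. Indeed, $C_c^\infty$ is a core for its multiplication operator, so both conditions say that every $R\in\mathcal R$ commutes with its spectral projections. In particular, $\mathcal A$ is a real vector space, and for $a,a'\in\mathcal A$,

$$X_a:=-\tfrac12[H,a]=\nabla a\cdot\nabla+\tfrac12\Delta a\in\mathcal D,\qquad [X_a,a']=\nabla a\cdot\nabla a'\in\mathcal A. \tag{10}$$

*Step 2: transport along normal lines.* Fix $a\in\mathcal A$, and put $S=\nabla^2a$ and $\Psi_r(s)=s+r\nabla a(s)$. On any given ball, $\Psi_r$ is a diffeomorphism onto its image for small real $r$. Define locally

$$a_r\circ\Psi_r=a+\tfrac r2|\nabla a|^2,\qquad T_r\psi=\det(I+rS)^{1/2}\,\psi\circ\Psi_r.$$

Differentiation gives

$$(\nabla a_r)\circ\Psi_r=\nabla a,\qquad \partial_ra_r=-\tfrac12|\nabla a_r|^2,\qquad \partial_rT_r=T_rX_{a_r}.$$

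The Taylor coefficients of $a_r$ and $T_r$ at $r=0$ are globally defined functions and differential operators. By (10) and induction, those of $a_r$ lie in $\mathcal A$, and those of $T_r$ lie in $\mathcal D$. Since $T_0=I$, the coefficients of $T_r^{-1}$ lie in $\mathcal D$ too. So do those of

$$-[H,T_r]T_r^{-1}=T_rHT_r^{-1}-H=(V\circ\Psi_r-V)-(\Lambda_r-\Delta), \tag{11}$$

where $\Lambda_r=T_r\Delta T_r^{-1}$. By the chain rule and the skew-symmetry of $T_r\partial_jT_r^{-1}$,

$$\Lambda_r=\sum_j\Big(\sum_l\big(C_{jl}\partial_l+\tfrac12(\partial_lC_{jl})\big)\Big)^2,\qquad C=(I+rS)^{-1}. \tag{12}$$

Since $S$ is real and symmetric, (12) also defines $\Lambda_r$ for every non-real $r$.

*Step 3: an entire function.* Fix $R\in\mathcal R$ and $\chi,\chi'\in C_c^\infty$. For a differential operator $D$ equal to its formal transpose, put

$$\{D\}=\int(D\chi')\,R\chi-\int\chi'\,RD\chi.$$

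This vanishes if $D\in\mathcal D$. Both bracketed terms on the right of (11) equal their transposes.

The function $r\mapsto\{\Lambda_r-\Delta\}$ is holomorphic off the real axis and near $0$. Since $V$ is analytic and $\chi,\chi'$ have compact supports, $r\mapsto\{V\circ\Psi_r-V\}$ is holomorphic on a union of discs, centred at real points and covering the real axis. By Step 2, the two functions have the same Taylor series at $0$. The union of discs meets each open half-plane in a connected set, so the two functions together define an entire function $Y$, with

$$Y(r)=\{\Lambda_r-\Delta\}\ \text{ for }r\notin\mathbb R,\qquad Y^{(k)}(0)=\{v_k\}\ \text{ for }k\ge1. \tag{13}$$

*Step 4: sets on which $\Lambda_r$ stays bounded.* Call a compact set $Z$ *good* if on a neighbourhood of $Z$ we can write $S=S_1+S_0$, where $S_1$ is smooth, symmetric and of constant rank, and $S_0$ vanishes to infinite order on $Z$.

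Countably many good sets cover almost all of $\mathbb R^n$. To see this, take a point where $S$ has rank $\ell$. Near it, let $S_1$ be the part of $S$ belonging to the $\ell$ eigenvalues of largest modulus. This is smooth and of rank $\ell$, and $S_0=S-S_1$ vanishes wherever $S$ has rank $\ell$. The gradient of a smooth function vanishes almost everywhere on its zero set, and by induction so do all higher derivatives. Countably many such neighbourhoods cover the set where the rank is $\ell$, which proves the claim.

Let $Z$ be good, and let $Q$ be the orthogonal projection onto $\ker S_1$, which is smooth. The matrix $S_1+Q$ is invertible, and

$$(I+rS_1)^{-1}=Q+r^{-1}(r^{-1}I+S_1+Q)^{-1}(I-Q).$$

This is bounded in $C^2$ near $Z$, uniformly for large complex $r$.

On the $\epsilon$-neighbourhood of $Z$, the $C^2$ norm of $S_0$ is $O(\epsilon^4)$. So for $|r|=\epsilon^{-3}$ the perturbation $rS_0$ is $O(\epsilon)$, and $(I+rS)^{-1}$ is bounded in $C^2$ there. By (12), the coefficients of $\Lambda_r$ are bounded on this neighbourhood, uniformly in small $\epsilon$ and in $r$ with $|r|=\epsilon^{-3}$.

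*Step 5: Cauchy's estimate.* Let $\psi,\psi'\in L^2$ each be supported in a good set. In Step 3, take for $\chi,\chi'$ their mollifications at scale $\epsilon$. These have bounded $L^2$ norms, and $H^2$ norms $O(\epsilon^{-2})$.

By (13) and Step 4, $|Y(r)|=O(\epsilon^{-2})$ at the non-real points of the circle $|r|=\epsilon^{-3}$, and by continuity on the whole circle. Cauchy's estimate gives $\{v_k\}=O(\epsilon^{3k-2})$. Letting $\epsilon\to0$, we obtain for $k\ge1$

$$\int(v_k\psi')\,R\psi=\int\psi'\,R(v_k\psi). \tag{14}$$

Any $\chi\in C_c^\infty$ is the $L^2$ limit of its restrictions to finite unions of good sets, and likewise for $v_k\chi$. By bilinearity, (14) thus holds for all $\psi,\psi'\in C_c^\infty$. This says that $v_k\in\mathcal D$, and hence $v_k\in\mathcal A$. ∎

## Proof of Corollary 1

Let $\Pi$ be one of the projections given by Theorem 1, with blocks $\Pi^{ik}$ corresponding to the sources. Let $U_i$ denote the potential of source $i$. Since $\Pi$ commutes with $\nabla^2U$,

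$$\nabla^2U_i(s_i)\,\Pi^{ik}=\Pi^{ik}\,\nabla^2U_k(s_k).$$

Suppose $i\ne k$ and $\Pi^{ik}\ne0$. The two sides depend on different variables, so both are constant. The range of $\Pi^{ik}$ is invariant under all the Hessians of $U_i$, so by irreducibility it is the whole space of source $i$. Hence $\nabla^2U_i$ is constant, and irreducibility makes source $i$ scalar. The same holds for source $k$, and the two constants agree. So the two sources are twins.

If source $i$ has no twin, $\Pi^{ii}$ is therefore an orthogonal projection commuting with the Hessians of $U_i$, and so equals $0$ or $I$. On each group of twins, the $\Pi_j$ restrict to mutually orthogonal projections, which a single orthogonal transformation diagonalizes. After these transformations each $E_j$ is a sum of sources, and the claims follow. ∎

## Proof of Theorem 2

Let $a$ and $b$ be coordinates of $\bar{\mathbf y}_1$ and $\bar{\mathbf y}_2$. Lemma 1 gives (5). Under the four-point assumption, we obtain (5) by running the proof of Lemma 1 with the single sequence $(\phi_0,\dots,\phi_3)=(e^{-i\lambda b},e^{-i\kappa a},e^{i\lambda b},e^{i\kappa a})$. In the noise-free model these are functions of the features, so $F=F_1F_2$ at the integers, as required.

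By Lemma 3, $G(a)\perp G(b)$. Put $L_2=G(b)$ and $L_1=L_2^\perp$, so that $a$ is a function on $L_1$ and $b$ a function on $L_2$.

*Step 1: an integral identity for $V$.* Apply Lemma 5 with $c_1=pa$ and $c_2=-qb$, where $p,q\in\mathbb R$, and display the dependence on $(c_1,c_2)$ in the notation. Put $A=e^{ic_1/2\tau}$, $B=e^{ic_2/2\tau}$, and

$$\Gamma=e^{i\tau H}B^*e^{-i\tau H}A^*e^{i\tau H}Be^{-i\tau H}A.$$

By (5), the unitary operator $\Gamma$ fixes $\Omega$. Since $A$ commutes with $\Delta_2$ and $B$ with $\Delta_1$, we have $AP_0(0,\cdot)=P_0(c_1,\cdot)$ and $BP_1(\cdot,0)=P_1(\cdot,c_2)$. Using also $e^{-i\tau H}P_0=P_1\Sigma$, and reading $\Gamma$ from right to left,

$$\Gamma P_0(0,0)=P_0(0,0)\,\Sigma(0,0)^*\,\Sigma(0,c_2)\,\Sigma(c_1,c_2)^*\,\Sigma(c_1,0).$$

By Lemma 5(b,c), the product of the last four factors maps a product test function $\chi$ to $\chi+i\tau D\chi+o(\tau)$, where

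$$D=\bar V(0,0)-\bar V(0,c_2)+\bar V(c_1,c_2)-\bar V(c_1,0).$$

Take the inner product with $\Omega$. Since $\Gamma^*\Omega=\Omega$ and $P_0(0,0)\to I$ strongly, we get $\int\Omega D\chi=0$. Hence $D\equiv0$.

Fix $s$, and define

$$g(\xi,\eta)=V(s+\xi\nabla a+\eta\nabla b)-V(s+\xi\nabla a)-V(s+\eta\nabla b)+V(s),$$

with the gradients taken at $s$. We have shown that

$$I_g(p,q):=\int_0^1g(\theta p,(1-\theta)q)\,d\theta=0\quad\text{for all }p,q.$$

*Step 2: $g$ vanishes.* For $pq\ne0$,

$$\int_0^p\!\!\int_0^{q(1-\xi/p)}g\,d\eta\,d\xi=pq\int_0^1r\,I_g(rp,rq)\,dr=0.$$

The derivative of the left-hand side in $p$ is $(q/p)\,I_{\xi g}(p,q)$. So $I_{\xi g}\equiv0$, and by induction $I_{\xi^kg}\equiv0$ for all $k$. Thus all moments of $g$ vanish on each segment from $(p,0)$ to $(0,q)$, and $g\equiv0$.

*Step 3: mixed derivatives of $V$ vanish.* Write $s=(s',s'')\in L_1\oplus L_2$. By Step 2, for fixed $s''$ and $\eta$, the function

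$$s'\mapsto V(s',s''+\eta\nabla b(s''))-V(s',s'')$$

is constant on the normal lines of $a$. By Lemma 2, its derivative in any direction $u\in G(a)$ is zero. This says that $s''\mapsto\partial_uV(s',s'')$ is constant on the normal lines of $b$. Applying Lemma 2 again gives $\partial_w\partial_uV=0$ for all $w\in G(b)$.

*Step 4: shared sources are Gaussian.* Here $V=\sum_iV_i(s_i)$, so

$$\sum_iu_iw_i=0,\qquad \sum_iu_iw_iV_i''(s_i)=0\quad\text{for all }s. \tag{15}$$

If both features use source $i$, we can choose $a,b,u,w$ with $u_iw_i\ne0$. The second identity in (15) then shows that $V_i$ is a polynomial of degree at most two.

Since $-\partial^2+V_i$ is non-negative, $V_i$ cannot tend to $-\infty$ in either direction. Since this operator has an $L^2$ eigenfunction, $V_i$ is not constant. So the operator is a harmonic oscillator, and its positive eigenfunction $e^{-U_i/2}$ is a Gaussian. Thus $U_i$ is quadratic and $s_i$ is a Gaussian process.

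Finally, the first identity in (15) provides an index $k\ne i$ with $u_kw_k\ne0$, and source $k$ is Gaussian for the same reason. Hence a source can be shared only if at least two sources are Gaussian. ∎
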